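# UNIFORM CONVERGENCE OF WEIGHTED KERNEL ESTIMATORS ON SPHERES: A $\sqrt{\log n}$ THRESHOLD FOR THE VON MISES–FISHER KERNEL

Claude

*Autonomous unpublished manuscript*

Kernel estimators of a density on the unit sphere $S$ of $\mathbb R^s$ are treated in [1], [2], [8]. Under hypotheses on the kernel, Bertrand-Retali and Ait-Hennani [2] showed that the estimator with bandwidth $h_n\to0$ converges uniformly to every continuous density exactly when $h_n^{1-s}=o(n/\log n)$. Later results with rates, such as [6], [15], do not go below this scale. The proof of necessity in [2] looks for a cap containing no observation. Weights cannot fill such a cap, so one might expect the condition to survive any reweighting of the sample.

We determine how far weights can improve the condition. They may be of any sign and size, and may depend on the whole sample. For the von Mises–Fisher kernel $e^{-u}$, used in the simulations of [2], suitable weights exist if and only if

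$$h_n^{1-s}=o\big(n/\sqrt{\log n}\big).$$

No bounded, completely monotone, exponentially decreasing kernel does better, and each power of $\log n$ in $[1/2,1[$ is the exact threshold for some kernel of this class. Parts A and B contain the main statement and the tools, and part C the proof. In part D, we discuss non-negative weights, another kernel, and interpolation.

Data-dependent weights are studied in the $L^2$ norm in [4] and [13]. As in [13], our weights are fitted to a preliminary estimator. The sufficiency proof uses norming sets and local polynomial reproduction of growing degree, which are standard in scattered data approximation [9], [14]. The uniform bounds of that theory require the largest empty cap to have radius $O(h_n)$, which brings back $\log n$. For uniform approximation in Sobolev spaces, the largest empty ball is known to determine the error [10]. At our threshold, some empty caps have radii of larger order than $h_n$. We know of no earlier determination of the threshold for unrestricted weights.

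Throughout, $s\ge2$, $d=s-1$, $\mu$ is the area measure on $S$, and $\mathcal D$ denotes the continuous densities on $S$. The observations $X_1,\dots,X_n$ are independent with density $f\in\mathcal D$, and $h=h_n\to0$ is deterministic.

*2020 Mathematics Subject Classification*: 62G07, 62G20, 41A30.
*Key words and phrases*: weighted kernel estimator, von Mises–Fisher kernel, empty spherical cap.

## A. The weighted kernel estimator

For a kernel $K$, put

$$k(x,y)=K\Big(\frac{1-\langle x,y\rangle}{h^2}\Big)=K\Big(\frac{|x-y|^2}{2h^2}\Big),\qquad V_n=\Big\{\sum_{i=1}^n w_i\,k(\cdot,X_i):w_i\in\mathbb R\Big\}.$$

A *weighted estimator* is an element $F_n$ of $V_n$ whose weights are Borel functions of the sample. Write $\|\cdot\|$ for the uniform norm on $S$, and let

$$E_n(f)=\inf_{F\in V_n}\|F-f\|.$$

This is the least possible error, even for weights chosen with knowledge of $f$.

Let $\mathcal K$ be the class of kernels

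$$K(u)=\int_{[1,\infty[}e^{-tu}\,d\sigma(t),$$

where $\sigma$ is a probability measure. Up to scaling, these are the bounded completely monotone kernels with exponential decrease. For $q\ge2$, let $\mathcal K_q$ consist of those for which the integral converges for all real $u$ and, for some $c,C>0$,

$$cv^q\le\log K(-v^2)\le Cv^q\qquad(v\ge1).$$

Thus $e^{-u}\in\mathcal K_2$. For $q>2$, a density for $\sigma$ proportional to $\exp(-t^{q/(q-2)})$ gives an element of $\mathcal K_q$, by Laplace's method.

**Theorem 1.** *Let $q\ge2$ and $K\in\mathcal K_q$. The following are equivalent:*

(i) $h_n^{1-s}=o\big(n/(\log n)^{1-1/q}\big)$;

(ii) *there are weighted estimators $F_n$ which, for every $f\in\mathcal D$, converge to $f$ uniformly and almost completely;*

(iii) *$E_n(f)\to0$ in probability for every $f\in\mathcal D$.*

We use the notation

$$b_n=\frac{nh^d}{(\log n)^{1-1/q}},\qquad Z=\int_S k(x,y)\,d\mu(y),\qquad Tg=\frac1Z\int_S k(\cdot,y)g(y)\,d\mu(y).$$

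The letters $c,C$ denote positive constants depending only on $K,q,s$. The meaning of "large $n$" may also depend on $f$, on $(h_n)$ and on the other fixed data.

The cap $B(x,r)=\{y\in S:|y-x|\le r\}$ has area at most $Cr^d$, and at least $cr^d$ if $r\le2$. Hence, for non-increasing $\varphi\ge0$,

$$\int_S\varphi(|y-x|/h)\,d\mu(y)\le Ch^d\int_0^\infty\varphi(t)\,t^{d-1}dt .$$

For all the kernels considered below, it follows that $ch^d\le Z\le Ch^d$ and $\|Tf-f\|\to0$.

From here to the end of C.1, we assume:

(H) *either $K\in\mathcal K_q$ with $q>2$, or $K$ is any element of $\mathcal K$ and $q=2$.*

**1.** *Eigenvalues.* Let $p=q/(q-1)$. The operator $T$ multiplies spherical harmonics of degree $\ell$ by a number $\tau_\ell$. We claim that, for $h\le1$,

$$\exp\big(-C_1\max(1,\ell h)^p\big)\le\tau_\ell\le1.\tag{1}$$

The upper bound holds because $T$ is an averaging operator. By the Funk–Hecke formula [11], the normalized kernel $e^{\kappa\langle x,y\rangle}$ has eigenvalues $I_{\nu+\ell}(\kappa)/I_\nu(\kappa)$, where $\nu=(d-1)/2$ and $I_\nu$ is the modified Bessel function. For $\gamma\ge1$,

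$$I_{\gamma-1}=I_{\gamma+1}+(2\gamma/\kappa)I_\gamma\le(1+2\gamma/\kappa)I_\gamma .$$

These eigenvalues are therefore at least $e^{-\ell(\ell+d)/\kappa}\ge e^{-s\ell^2/\kappa}$. Taking $\kappa=t/h^2$ and integrating gives

$$\tau_\ell\ge c\int t^{-d/2}e^{-s(\ell h)^2/t}\,d\sigma(t).$$

So (1) follows, with $v^{q-1}=\max(1,\ell h)$, once we know that

$$\sigma([cv^{q-2},Cv^q])\ge e^{-Cv^q}\qquad(v\ge1).$$

This is obvious for $q=2$. For $K\in\mathcal K_q$, the Paley–Zygmund inequality gives

$$\sigma\big\{t:e^{tv^2}\ge\tfrac12K(-v^2)\big\}\ge\frac{K(-v^2)^2}{4K(-2v^2)}\ge e^{-Cv^q}.$$

On this set, $t\ge cv^{q-2}$. Since $\sigma(]t,\infty[)\le K(-1)e^{-t}$, discarding the values $t>C'v^q$ removes at most half of this mass if $C'$ is large. This proves (1).

**2.** *Approximate inversion of $T$.* By Gelfand and Shilov [7, Ch. IV], there is a non-zero entire function $\phi$ on $\mathbb C$ with

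$$|\phi(z)|\le C\exp(-c|\operatorname{Re}z|^q+C|\operatorname{Im}z|^q).$$

For $q=2$, one can take $e^{-z^2}$. After a real translation and a normalization, $\phi(0)=1$. Take the product of $\phi(z_j)\overline{\phi(\bar z_j)}$ over the $s$ coordinates, and dilate. This gives an entire function $\Omega$ on $\mathbb C^s$, non-negative on $\mathbb R^s$, and a constant $C_2>1$, with

$$\Omega(0)=1,\qquad|\Omega(z)|\le C\exp\big(-2|\operatorname{Re}z|^q+(C_2-1)|\operatorname{Im}z|^q\big).\tag{2}$$

**Lemma 1.** *There is $a\in\,]0,1]$ such that the following holds for small $h$. Let $x\in S$, and let $L$ be entire on $\mathbb C^s$ and real on $\mathbb R^s$, with*

$$|L(x+hz)|\le\exp\big(-a|\operatorname{Re}z|^q+C_2a|\operatorname{Im}z|^q\big)\qquad(z\in\mathbb C^s).\tag{3}$$

*Then some $g\in L^1(\mu)$ satisfies $\|g\|_1\le C$ and $\|ZTg-L\|\le\eta$, where $\eta=\exp(-h^{-1/4})$.*

*Proof.* Expand $L=\sum L_\ell$ on $S$ in spherical harmonics. Let $A_\theta L(y)$ be the mean of $L(y\cos\theta+v\sin\theta)$ over the unit vectors $v\perp y$. By Laplace's formula [11], $A_\theta$ multiplies $L_\ell$ by $\mathbb E(\cos\theta+iY\sin\theta)^\ell$, where $Y$ is one coordinate of a uniform unit vector of $\mathbb R^d$.

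By analytic continuation, this identity between harmonic components holds for complex angles. At the angle $i\theta$, with $0<\theta\le1$, the multiplier is

$$\mathbb E(\cosh\theta+Y\sinh\theta)^\ell\ge\mathbb E\,e^{\ell\theta Y}\ge ce^{\ell\theta/2}.$$

We bound $\|A_{i\theta}L\|_2$ by (3), using $|y\cosh\theta-x|\ge|y-x|$ and $\sinh\theta\le2\theta$. For every $t\ge0$, we get

$$\Big\|\sum_{\ell\ge t/h}L_\ell\Big\|_2\le Ch^{d/2}\exp\Big(-\frac{t\theta}{2h}+C_2a\Big(\frac{2\theta}h\Big)^q\Big).\tag{4}$$

Here $C$ depends on $a$, which we now fix so that $C_2a(2\beta)^q\le\beta/4$, where $\beta=8C_1(d+2)$.

Let $J=\lceil1/\eta\rceil$ and $e^{2C_1}\le j\le J$. Define $t\ge1$ by $C_1t^p=\frac12\log j$, and take $\theta=\beta ht^{p-1}$, which is at most $1$ for small $h$. Then the right side of (4) is at most $Ch^{d/2}j^{-d-2}$. For $\ell<t/h$, inequality (1) gives $(1-\tau_\ell)^j\le e^{-\sqrt j}$. Since also $\|L\|_2\le Ch^{d/2}$,

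$$\|(I-T)^jL\|_2\le Ch^{d/2}(j+1)^{-d-2}\qquad(0\le j\le J).\tag{5}$$

As $K(u)\le e^{-u}$, the norm of $T$ on $L^1(e^{|y-x|/h}d\mu(y))$ is at most $C$. The norm of $(I-T)^jL$ in that space is thus at most $C^{j+1}h^d$. For large $C'$, the integral of $|(I-T)^jL|$ outside $B(x,C'(j+1)h)$ is then at most $e^{-j}h^d$. Inside this cap, we use (5) and the Cauchy–Schwarz inequality. Altogether,

$$\|(I-T)^jL\|_1\le Ch^d(j+1)^{-2}.$$

Therefore $g=Z^{-1}\sum_{j<J}(I-T)^jL$ satisfies $\|g\|_1\le C$, and $L-ZTg=(I-T)^JL$.

It remains to bound this difference uniformly. A spherical polynomial $Q$ of degree at most $\ell$ satisfies $\|Q\|\le C(1+\ell)^{d/2}\|Q\|_2$. We use (5) for the degrees up to $h^{-3/2}$, and (4) with $\theta=h$ for each higher degree. For small $h$,

$$\|(I-T)^JL\|\le Ch^{-d/4}J^{-d-2}+C\sum_{\ell>h^{-3/2}}\ell^{d/2}e^{-\ell h/2}\le\eta.\qquad\blacksquare$$

From now on, $a$ is this constant, and $\varepsilon=a/(3\cdot2^q)$.

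## B. Polynomials on spherical caps

All polynomials have real coefficients.

**1.** *A Remez inequality.* There is $\Gamma=\Gamma(s)\ge1$ with the following property. If $B$ is a cap of radius at most $1$, $m\ge1$, and $P$ is a polynomial on $\mathbb R^s$ of degree at most $m$, then

$$\mu\{y\in B:|P(y)|\ge\Gamma^{-m}\sup\nolimits_B|P|\}\ge\tfrac12\mu(B).\tag{6}$$

Indeed, Brudnyi and Ganzburg [3] proved that

$$\sup\nolimits_D|Q|\le(4d\operatorname{vol}D/\operatorname{vol}E)^{\deg Q}\sup\nolimits_E|Q|$$

for every polynomial $Q$ and every subset $E$ of positive measure of a convex body $D\subset\mathbb R^d$. In stereographic coordinates $v$ centred at the pole of $B$, the cap is a ball inside $\{|v|\le1\}$. There the Jacobian lies between two positive constants, and $(1+|v|^2)^mP$ is a polynomial of degree at most $2m$. Thus $\sup_B|P|\le C^m\sup_E|P|$ whenever $E\subset B$ has at least half the area of $B$. Taking $\Gamma=2C$ gives (6).

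**2.** *Isolated points.* Let $\omega$ be a finite subset of $S$. We call $x\in S$ *$r$-isolated from $\omega$* if some polynomial $P$ equals $1$ at $x$, vanishes on $\omega\cap B(x,rh)\setminus\{x\}$, and satisfies

$$|P(x+hz)|\le\exp(\varepsilon r^q+\varepsilon|z|^q)\qquad(z\in\mathbb C^s).\tag{7}$$

This property is preserved when points are removed from $\omega$.

**Lemma 2.** *There are $c_1,r_0>0$ with the following property. Let $\Pi$ be a Poisson process of intensity $\lambda h^{-d}\mu$. If $r_0\le r\le1/h$ and $\lambda\le c_1r^{(q-1)d}$, then each fixed $x\in S$ is $r$-isolated from $\Pi$ with probability at least $1-e^{-\sqrt r/2}$.*

*Proof.* Let $\rho=rh$ and $m=\lfloor\varepsilon'r^q\rfloor$, where $\varepsilon'>0$ will be small. For $y\in S$, let $\mathcal A_y$ be the family of finite sets $\omega$ for which some polynomial $P$ satisfies

$$P(y)=1,\qquad P=0\text{ on }\omega\cap B(y,\rho),\qquad|P(y+\zeta)|\le\Gamma_1^m(1+|\zeta|/\rho)^m\quad(\zeta\in\mathbb C^s).$$

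We first show that $\mathbb P[\Pi\in\mathcal A_x]\ge1/4$ for a suitable $\Gamma_1=\Gamma_1(s)$.

The mean number of points of $\Pi$ in $B(x,2\rho)$ is at most $Cc_1r^{qd}$. If $c_1$ is small in terms of $\varepsilon'$, there are fewer than $\binom{m+d}d$ such points with probability at least $1/2$. Suppose this happens, and let $\pi$ be the orthogonal projection onto $x^\perp\simeq\mathbb R^d$. By counting dimensions, we find a non-zero polynomial $Q$ on $\mathbb R^d$, of degree at most $m$, such that $P_0=Q(\pi(\cdot)/\rho)$ vanishes at all these points.

Normalize $Q$ so that the absolute values of its coefficients add up to $1$. Then $|P_0(y+\zeta)|\le(1+|\zeta|/\rho)^m$ for $y\in B(x,\rho)$. The set $\pi(B(x,\rho))/\rho$ contains a fixed cube centred at $0$. Expanding $Q$ in products of Chebyshev polynomials on this cube shows that $\sup_{B(x,\rho)}|P_0|\ge C^{-m}$.

By (6), for $y$ in at least half of $B(x,\rho)$, the polynomial $P_0/P_0(y)$ shows that $\Pi\in\mathcal A_y$, with $\Gamma_1=C\Gamma$. By rotation invariance, $\mathbb P[\Pi\in\mathcal A_y]$ does not depend on $y$. Averaging over $y$ gives the bound $1/4$.

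To increase this probability, we use Talagrand's inequality of control by two points [12, Theorem 3.1.1]. Let $A$ be an event in a product probability space. The inequality says that, outside a set of probability at most $2^{-j}\mathbb P(A)^{-2}$, each point agrees with one or the other of two elements of $A$ in all but at most $j$ coordinates.

Write $\Pi$ as the union of $N$ independent, identically distributed Poisson processes, and regard them as the coordinates. As $N\to\infty$, the probability that one of them has more than one point tends to $0$. Hence, with $j=\lceil\sqrt r\rceil$ and with probability at least $1-16\cdot2^{-j}$,

$$\Pi\subset\omega_1\cup\omega_2\cup\omega_3,\qquad\omega_1,\omega_2\in\mathcal A_x,\quad\operatorname{card}\omega_3\le j,\quad\omega_3\subset\Pi .$$

Moreover, $B(x,he^{-\sqrt r})$ contains no point of $\Pi$, except with probability at most $C\lambda e^{-d\sqrt r}$. For large $r$, the two exceptional probabilities add up to less than $e^{-\sqrt r/2}$.

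Multiply the polynomials associated with $\omega_1$ and $\omega_2$ by the affine functions

$$y\mapsto1-\frac{\langle y-x,y'-x\rangle}{|y'-x|^2},\qquad y'\in\omega_3 .$$

The product $P$ equals $1$ at $x$, has the required zeros, and satisfies

$$|P(x+hz)|\le\Gamma_1^{2m}\,(re^{\sqrt r})^j\,(1+|z|/r)^{2m+j}.$$

Since $\log(1+t)\le1+t^q$, the logarithm of the right side is, for large $r$, at most

$$(2\log\Gamma_1+3)\varepsilon'r^q+Cr+3\varepsilon'|z|^q .$$

This gives (7) if $\varepsilon'$ is small and $r_0$ is large. $\blacksquare$

**3.** *Construction of an empty cap.* Put

$$M=(\log n)^{1/(qd)},\qquad R=(\log n)^3,\qquad r_\xi(y)=\min(|y-\xi|/h,\,R).$$

**Lemma 3.** *There is $c_2>0$ with the following property. Let $\alpha>0$, and let $U$ be a cap on which $\alpha/2\le f\le2\alpha$. Suppose that $\alpha b_n\le c_2$ for all $n$ in an infinite set $N_1$. Then, with probability tending to $1$ along $N_1$, there is $\xi\in U$ such that $B(\xi,h)\subset U$ and the numbers $r_i=r_\xi(X_i)$ satisfy:*

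(a) *$r_i\ge M$ for every $i$;*

(b) *each $X_i$ is $r_i$-isolated from the sample;*

(c) $\sum_ie^{-r_i}\le1$.

*Proof.* Along $N_1$, we have $h^d=O(\log n/n)$. Continue the sequence $(X_i)$, and stop it at an independent Poisson index of mean $2n$. The result is a Poisson process of intensity $2nf\mu$, which contains the sample with probability tending to $1$. By adding independent points, we include it in a Poisson process $\Pi^*$ of intensity $2n\|f\|\mu$. In the same way, we include its part in $U$ in a Poisson process $\Pi$ of intensity $4n\alpha\mu$.

For large $n$, Lemma 2 applies to $\Pi^*$ with $r=R$. By Mecke's formula, the mean number of points of $\Pi^*$ which are not $R$-isolated is $O(ne^{-\sqrt R/2})$, and this tends to $0$. This settles (b) for the observations with $r_i=R$. Their contribution to (c) is at most $ne^{-R}\le1/2$.

For the other observations we use $\Pi$, whose parameter is

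$$\lambda=4\alpha nh^d\le4c_2M^{(q-1)d}.$$

Fix $\xi$, and let $\Pi'=\Pi\setminus B(\xi,Mh)$. Consider the points $y\in\Pi'$ with $r_\xi(y)<R$. Let $H_\xi$ be the event that each of them is $r_\xi(y)$-isolated from $\Pi'$, and that the sum of $e^{-r_\xi(y)}$ over them is at most $1/2$. If $4c_2\le c_1$, then Lemma 2, Mecke's formula and Markov's inequality give

$$1-\mathbb P(H_\xi)\le C\lambda h^{-d}\int_{|y-\xi|>Mh}e^{-\frac12\sqrt{|y-\xi|/h}}\,d\mu(y)\le C\lambda e^{-\sqrt M/4}\to0 .$$

Independently of $H_\xi$, the cap $B(\xi,Mh)$ contains no point of $\Pi$ with probability at least $e^{-C\lambda M^d}$. Since $M^{qd}=\log n$, this is at least $n^{-1/2}$ if $c_2$ is small.

Both events depend only on $\Pi\cap B(\xi,2Rh)$. For large $n$, the cap $U$ contains more than $n^{2/3}$ disjoint caps of radius $2Rh$. The probability that none of their poles satisfies both events is at most $(1-\frac12n^{-1/2})^{n^{2/3}}$, which tends to $0$. The properties obtained pass from $\Pi$ and $\Pi^*$ to the sample. $\blacksquare$

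## C. The convergence theorems

**1.** *Necessary condition.* We show that a bounded element of $V_n$ cannot have weights large enough to reach the pole of the cap found in Lemma 3.

**Theorem 2.** *Assume* (H). *There is $c_0>0$, depending only on $K,q,s$, with the following property. Suppose that $f\in\mathcal D$ takes the value $\alpha>0$, and that $\alpha b_n\le c_0$ for all $n$ in an infinite set $N_1$. Then*

$$\mathbb P[E_n(f)\ge c_0\alpha]\to1\quad\text{along }N_1 .$$

*If $q=2$, the bound $c_0\alpha$ may be replaced by any number smaller than $\alpha$. In particular, if $K\in\mathcal K$ and $nh_n^{s-1}=o(\sqrt{\log n})$, then $E_n(f)\to\|f\|$ in probability for every $f\in\mathcal D$.*

In the last case, no choice of weights is asymptotically better than the zero function.

*Proof.* Let $U$ be a small cap around a point where $f=\alpha$. We work on the event of Lemma 3, with $n\in N_1$ large. The observations are almost surely distinct. For $x\in S$, put

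$$G_x(y)=\Omega\big(a^{1/q}(y-x)/h\big).$$

Take any $F=\sum_jw_jk(\cdot,X_j)$, and let

$$W=\max_j|w_j|e^{-2\varepsilon r_j^q}.$$

By (a), $\varepsilon r_j^q\ge r_j$ for large $n$. Using (c) and $h^d=O(\log n/n)$, we get

$$\sum_j|w_j|e^{-3\varepsilon r_j^q}\le W,\qquad\eta\sum_j|w_j|\le\eta\,ne^{2\varepsilon R^q}W\le W.\tag{8}$$

If $L$ and $g$ are as in Lemma 1, then $\int Fg\,d\mu=\sum_jw_jZTg(X_j)$, and so

$$\Big|\int_SFg\,d\mu-\sum_jw_jL(X_j)\Big|\le W.\tag{9}$$

Let $i$ be an index at which the maximum $W$ is attained, and let $P$ be the polynomial given by (b) for $X_i$. We have $\varepsilon|z|^q\le a|\operatorname{Re}z|^q+a|\operatorname{Im}z|^q$. By (2) and (7), the function

$$L=c\,e^{-\varepsilon r_i^q}\,P\,G_{X_i}$$

therefore satisfies (3) with $x=X_i$, for a suitable $c$. Its value at $X_i$ is $ce^{-\varepsilon r_i^q}$.

For $j\ne i$, let $t_j=|X_j-X_i|/h$. If $t_j\le r_i$, then $L(X_j)=0$. Otherwise $r_j\le r_i+t_j\le2t_j$, so that

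$$|L(X_j)|\le e^{-at_j^q}\le e^{-3\varepsilon r_j^q}.$$

From (8) and (9), we obtain

$$c\,We^{\varepsilon r_i^q}=|w_iL(X_i)|\le C\|F\|+2W .$$

Since $r_i\ge M\to\infty$, it follows that

$$W\le Ce^{-\varepsilon M^q}\|F\|.\tag{10}$$

Now apply Lemma 1 to $L=cG_\xi$, with $x=\xi$. Here $|L(X_j)|\le e^{-3\varepsilon r_j^q}$ for all $j$. By (8) and (9), the corresponding $g$ satisfies $|\int Fg\,d\mu|\le2W$.

On the other hand, $L\ge0$ on $S$, and $L\ge c$ on a cap $B(\xi,ch)\subset U$. Since $T$ is symmetric,

$$\int_Sfg\,d\mu\ge\frac1Z\int_SfL\,d\mu-\frac\eta Z-C\|Tf-f\|\ge c\alpha$$

for large $n$. Subtracting and using (10), we find

$$c\alpha\le C\|F-f\|+Ce^{-\varepsilon M^q}(\|f\|+\|F-f\|).$$

This holds simultaneously for all $F\in V_n$, which proves the first assertion.

If $q=2$, then $k(\xi,X_j)\le e^{-r_j^2/2}\le e^{-3\varepsilon r_j^2}$. By (8) and (10),

$$|F(\xi)|\le Ce^{-\varepsilon M^2}\|F\|\qquad\text{for all }F\in V_n.\tag{11}$$

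Thus $E_n(f)\ge\inf_Uf-o(1)$. As $U$ is arbitrarily small, the second assertion follows. For the last one, take $\alpha=\|f\|$ and note that $0\in V_n$. $\blacksquare$

**2.** *Sufficient condition.* We now drop (H) and allow any $q\ge1$. Suppose that $K$ is entire, non-negative on $\mathbb R^+$ and positive at $0$, and that

$$\Big|K\Big(\tfrac12\sum_{j=1}^s(v_j+z_j)^2\Big)\Big|\le C(1+|v|)^{-s}e^{C|z|^q}\qquad(v\in\mathbb R^s,\ z\in\mathbb C^s).\tag{12}$$

Every $K\in\mathcal K_q$ satisfies these conditions. Indeed, the argument of $K$ has real part at least $|v|^2/4-2|z|^2$, so the left side is at most $e^{-|v|^2/4}K(-2|z|^2)$.

**Theorem 3.** *Under these hypotheses, there are a constant $C_0=C_0(K,q,s)$ and weighted estimators $F_n$ with the following property. If $\alpha>0$ and $\alpha b_n\ge C_0$ for large $n$, then*

$$\sum_n\mathbb P[\|F_n-f\|>\alpha+\delta]<\infty\qquad\text{for all }f\in\mathcal D,\ \delta>0 .$$

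*If moreover $f\ge\alpha$ on $S$, then $F_n$ converges to $f$ uniformly and almost completely.*

*Proof.* Let $\hat f_n$ be the histogram of [2, part A], with about $\sqrt n$ cells. It is non-negative, and for every $f\in\mathcal D$ it converges to $f$ uniformly and almost completely. For a small constant $\kappa>0$, put

$$m=\lceil(\log n)^{1/d}\rceil,\qquad\rho=\min\big(\kappa m^{1/q}h,\ n^{-1/(2d)}\big).$$

Partition $S$ into at most $C\rho^{-d}$ Borel sets $\Delta_j\subset B_j=B(y_j,\rho)$. For each $j$, we look for numbers $a_{ji}$, equal to $0$ unless $X_i\in B_j$, such that

$$\sum_ia_{ji}P(X_i)=\int_{\Delta_j}P\hat f_n\,d\mu\quad(\deg P\le m),\qquad\sum_i|a_{ji}|\le\Gamma^m\int_{\Delta_j}\hat f_n\,d\mu.\tag{13}$$

If (13) has solutions, we take the one of least Euclidean norm. Otherwise we take $a_{ji}=0$ for all $i$. Define

$$F_n=\frac1Z\sum_{j,i}a_{ji}\,k(\cdot,X_i).$$

*Existence of the weights.* By the Hahn–Banach theorem, (13) has a solution whenever

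$$\sup_{B_j}|P|\le\Gamma^m\max_{X_i\in B_j}|P(X_i)|\qquad(\deg P\le m).\tag{14}$$

Suppose that $f\ge\alpha$ at some point of $\Delta_j$. For large $n$, uniform continuity gives $\inf_{B_j}f\ge\alpha/2$ and $\sup_{B_j}f\le2\inf_{B_j}f$. Each set appearing in (6), for $B=B_j$, then has probability at least $1/4$ conditionally on $B_j$. Inequality (14) holds if the sample meets all these sets.

The sets are defined by polynomial inequalities of degree at most $2m$, and such polynomials form a space of dimension at most $Cm^d$ on $S$. Their Vapnik–Chervonenkis dimension is therefore at most an integer $D\le C\log n$. Given that $B_j$ contains $N>2D$ observations, the Vapnik–Chervonenkis inequality [5, Chs. 12–13] bounds the probability of missing one of the sets by

$$8(eN/D)^De^{-cN}.$$

This is at most $n^{-3}$ when $N\ge A\log n$, for a large constant $A\ge12$.

The binomial variable $N$ has mean at least

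$$c\alpha n\rho^d\ge c\alpha\min(\kappa^db_n\log n,\sqrt n).$$

If $C_0$ is large in terms of $A$ and $\kappa$, this exceeds $2A\log n$ for large $n$. Chernoff's inequality then gives $\mathbb P[N<A\log n]\le n^{-3}$. There are $O(n)$ cells. Outside an event of probability $O(n^{-2})$, inequality (14) thus holds for every cell on which $f$ reaches $\alpha$.

*Bound for the error.* Fix $x\in S$. For $y\in B_j$, consider the entire function

$$\zeta\mapsto k\big(x,y_j+\zeta(y-y_j)\big),$$

where $|x-\cdot|^2$ is extended as a sum of squares. Its Taylor polynomial of degree $m$, evaluated at $\zeta=1$, is a polynomial $P_{x,j}(y)$ of degree at most $m$. Cauchy's inequality on $|\zeta|=2\Gamma^2$ and (12) give

$$\sup_{B_j}|k(x,\cdot)-P_{x,j}|\le C(2\Gamma^2)^{-m}e^{C(\rho/h)^q}(1+|x-y_j|/h)^{-s}.$$

Replacing $y_j$ by any point of $B_j$ costs a factor $(1+\rho/h)^s$. Since $(\rho/h)^q\le\kappa^qm$, we can fix $\kappa$ so small that

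$$\sup_{B_j}|k(x,\cdot)-P_{x,j}|\le C\Gamma^{-2m}e^{-m/2}\min_{y\in B_j}(1+|x-y|/h)^{-s}.\tag{15}$$

The cells for which (13) has a solution therefore contribute to $|F_n(x)-T\hat f_n(x)|$ at most

$$\frac CZe^{-m/2}\|\hat f_n\|\int_S(1+|x-y|/h)^{-s}d\mu(y)\le Ce^{-m/2}\|\hat f_n\|.$$

Outside the exceptional event, $f<\alpha$ on all the other cells, so they contribute at most $\alpha+\|\hat f_n-f\|$. Hence

$$\|F_n-f\|\le\alpha+2\|\hat f_n-f\|+\|Tf-f\|+Ce^{-m/2}\|\hat f_n\|.$$

If $f\ge\alpha$ on $S$, there are no other cells and the term $\alpha$ is absent. Both assertions follow. $\blacksquare$

**3.** *Proof of Theorem 1.* Condition (i) means that $b_n\to\infty$. The estimator of Theorem 3 does not depend on $\alpha$, so (i) implies (ii). Clearly (ii) implies (iii).

If (i) fails, then $b_n$ is bounded on an infinite set $N_1$. Any $f\in\mathcal D$ which vanishes somewhere takes arbitrarily small positive values $\alpha$. By Theorem 2, $E_n(f)$ does not tend to $0$ in probability. $\blacksquare$

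The two theorems also describe the critical case. Let $K\in\mathcal K_q$, let $f\in\mathcal D$ vanish somewhere, and suppose that $b_n\to b\in\,]0,\infty[$. Then, with probability tending to $1$,

$$c\min(\|f\|,1/b)\le E_n(f)\le C\min(\|f\|,1/b).$$

We have not determined the best constants.

## D. Complements

**1.** *Non-negative weights.* For $K\in\mathcal K$, the improvement requires negative weights. Without them, the empty-cap method of [2] still applies, as we now check.

Suppose that $nh^d=O(\log n)$ along a subsequence, and fix a large $A$. Take $f=\alpha$ on a cap $U$, with $\alpha$ small in terms of $A$ and of the implied constant. By the computation in Lemma 3, with probability tending to $1$ there is an empty cap $B(\xi,Ah)$ whose pole lies in a fixed smaller cap concentric with $U$.

For $|y-\xi|\ge Ah$, restricting the integral to $B(y,h)$ shows that

$$k(\xi,y)\le Ce^{-A^2/4}h^{-d}\int_Sk(x,y)\,e^{-|x-\xi|^2/(16h^2)}d\mu(x).$$

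Suppose that $F\in V_n$ has non-negative weights and $\|F-f\|\le\alpha/2$. Summing over the observations gives

$$\alpha/2\le F(\xi)\le Ce^{-A^2/4}(\alpha+o(1)),$$

which is impossible for large $A$. So $h_n^{1-s}=o(n/\log n)$ remains necessary for convergence to every $f\in\mathcal D$.

**2.** *A kernel outside $\mathcal K$.* Theorem 2 cannot be extended to all non-negative kernels. Take

$$K(u)=\big(\sin\sqrt{2u}/\sqrt{2u}\big)^{2s}.$$

If $\zeta^2=\sum_j(v_j+z_j)^2$, then $|\operatorname{Im}\zeta|\le|z|$ and $|v|^2\le2|\zeta|^2+6|z|^2$. Since $|\sin\zeta/\zeta|\le Ce^{|\operatorname{Im}\zeta|}/(1+|\zeta|)$, condition (12) holds with $q=1$. By Theorem 3, for this kernel $h_n^{1-s}=o(n)$ is sufficient for statement (ii) of Theorem 1.

**3.** *Interpolation at random points.* The same threshold governs a classical quantity which involves no preliminary estimator. Let $K(u)=e^{-u}$, and let the $X_i$ be uniform on $S$. In the Hilbert space with reproducing kernel $k$, let $v_n(x)$ be the squared distance from $k(\cdot,x)$ to $V_n$. This is the squared power function of kernel interpolation [14]. It is also the variance at $x$ of a Gaussian process with covariance $k$, given its values at the $X_i$.

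**Corollary.** *In this setting, there are $c,C>0$, depending only on $s$, such that $\|v_n\|\to1$ in probability if $nh_n^{s-1}\le c\sqrt{\log n}$ for large $n$, and $\|v_n\|\to0$ almost completely if $nh_n^{s-1}\ge C\sqrt{\log n}$ for large $n$.*

*Proof.* In the first case, let $F$ be the orthogonal projection of $k(\cdot,\xi)$ onto $V_n$, with $\xi$ as in (11). Since $k(x,x)=1$, we have $\|F\|\le1$. Hence $v_n(\xi)=1-F(\xi)\ge1-o(1)$, while $v_n\le1$ everywhere.

In the second case, (14) holds for all $j$ outside an event of probability $O(n^{-2})$. For $x\in\Delta_j$, the Hahn–Banach theorem gives a signed measure $\nu=\delta_x-\sum_ia_i\delta_{X_i}$ on $B_j$ which annihilates the polynomials of degree at most $m$ and has total variation at most $2\Gamma^m$. By (15),

$$v_n(x)\le\iint k\,d\nu\,d\nu\le Ce^{-m/2}.\qquad\blacksquare$$
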